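\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cen}{\rho}
\newcommand{\rev}{\mathit{rev}}

\title{A Reflection Argument for Bisecting K-means and its Revenue in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the Hierarchical-Revenue objective for points in Euclidean space. Wang and Moseley proved that bisecting $k$-means, run with optimal $2$-means splits, is a $\frac{1}{35}$-approximation for this objective. Their proof classifies the points by revenue and derives a contradiction from a chain of distance estimates.

This paper gives a direct proof that consists of two inequalities. The first bounds the revenue that a pair loses by a single coordinate. The second bounds the sum of these coordinates, and comes from replacing one centroid by a mirror image of the other. The proof uses no earlier result, and it raises the guarantee from $\frac{1}{35}$ to $\frac12$.
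\end{abstract}

\section{Introduction}

A hierarchical clustering of a point set is a binary tree with the points at its leaves. Every internal node stands for the cluster of points below it, and its children divide that cluster in two. \textbf{Divisive algorithms} build the tree from the root down. A standard example is bisecting $k$-means, which divides each cluster by solving the $2$-means problem on it \citep{Steinbach00}.

\medskip
\noindent\textbf{Objective Functions:} \citet{Dasgupta16} proposed judging the whole tree by one cost function, and \citet{MoseleyWang17} and \citet{CohenAddad19} studied related maximization objectives. Average-linkage is a constant approximation for the latter two. Bisecting $k$-means, in contrast, can be a polynomial factor from optimal for the objective of \citet{MoseleyWang17}.

\medskip
\noindent\textbf{Divisive Algorithms:} To explain what bisecting $k$-means does optimize, \citet{WangMoseley20} introduced the Hierarchical-Revenue objective. Their main theorem is that the algorithm, with optimal $2$-means splits, is a constant approximation for it. The constant they obtain is $\frac1{35}$. We know of no other proof of this theorem.

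Their analysis takes an optimal split $(A,B)$ with $|A|\ge|B|$ and supposes that more than $\frac37$ of the points of $A$ earn less than $\frac1{10}$ with most of $B$. Any two such points share a bad partner in $B$. Four lemmas on distances then confine these points to a small ball and locate their centroid relative to the centroids of $A$ and $B$. Finally, a formula of \citet{Ostrovsky12} is used to show that transferring them to $B$ would lower the cost.

\medskip
\noindent\textbf{Results:} This paper gives a shorter proof with a stronger conclusion.
\begin{itemize}
\item Bisecting $k$-means is a $\frac12$-approximation for the Hierarchical-Revenue objective. In fact, at every split, \emph{every point} earns at least $\frac12$ on average with the points on the other side.
\item The proof, in Section~\ref{sec:main}, compares the optimal split with one explicit alternative for each point, and computes the cost of that alternative exactly. It needs no revenue threshold, no pigeonhole step, no centroid of a subset and no comparison of $|A|$ with $|B|$.
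\end{itemize}
Section~\ref{sec:single} adds two facts on which the theorem does not depend. The bound $\frac12$ for a single point is tight, and the low-revenue points of the original analysis do not exist.

\medskip
\noindent\textbf{Other Related Work:} Two ideas are taken from \citet{WangMoseley20}: analyzing one split at a time, and testing optimality against a solution that hands part of one cluster to the other. Exchange arguments of this kind appear elsewhere too. \citet{TelgarskyVattani10} use single-point moves to show that locally optimal clusters are separated from the Voronoi boundaries. \citet{Bai26} move groups of points, and shift the center they leave, to show that an optimal cluster has few points near its boundary. What this paper adds is the reflected center and the linear bound on revenue that matches it.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Problem Input:} The input is a finite set $V$ of points in Euclidean space, some of which may share a location. Write $d(u,v)=\|u-v\|$, and let $\cen(U)=\frac1{|U|}\sum_{u\in U}u$ be the centroid of a non-empty set $U$. A \emph{split} $S\to(A,B)$ is a partition of $S$ into two non-empty sets. Each internal node of a tree is a split, and each pair of points is separated by exactly one of them.

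\begin{definition}[Hierarchical-Revenue, \citealp{WangMoseley20}]
Suppose the split $S\to(A,B)$ separates $u\in A$ from $v\in B$. Define
\[
\delta(u,v)=\max\{d(u,\cen(A)),\,d(v,\cen(B))\},\qquad
\rev(u,v)=\min\Big\{\frac{d(u,v)}{\delta(u,v)},\,1\Big\},
\]
with $\rev(u,v)=1$ if $\delta(u,v)=0$. The revenue $\rev_T(V)$ of a tree $T$ is the sum of $\rev(u,v)$ over all unordered pairs, and is to be maximized.
\end{definition}

\noindent\textbf{$2$-means Objective:} The cost of a split $S\to(A,B)$ is $\sum_{u\in A}d^2(u,\cen(A))+\sum_{v\in B}d^2(v,\cen(B))$, and a split of minimum cost is \emph{optimal}. As in the theorem of \citet{WangMoseley20}, bisecting $k$-means applies an optimal split to every cluster with at least two points. Ties may be broken arbitrarily.

Expanding the squares gives the standard identity
\begin{equation}\label{eq:shift}
\sum_{u\in U}d^2(u,c)=\sum_{u\in U}d^2(u,\cen(U))+|U|\,d^2(c,\cen(U))\qquad\text{for every point }c.
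\end{equation}
Consequently, \emph{no assignment of $S$ to two centers, wherever they are placed, has a smaller sum of squared distances than an optimal split}. To see this, group the points by their center (split them arbitrarily if only one center is used) and serve each group from its centroid instead. Two familiar properties of an optimal split $S\to(A,B)$ follow.
\begin{enumerate}
\item[(a)] Every $v\in B$ has $d(v,\cen(B))\le d(v,\cen(A))$. Otherwise it would be cheaper to assign $v$ to $\cen(A)$.
\item[(b)] If $\cen(A)=\cen(B)$, then all of $S$ lies at this location. Otherwise it would be cheaper to leave one center there and put the other on a point that lies elsewhere.
\end{enumerate}

\section{Bisecting $k$-means Earns Half of the Revenue}
\label{sec:main}

This section contains the whole proof of the following theorem.

\begin{theorem}\label{thm:main}
For every input $V$, the tree $T$ built by bisecting $k$-means has $\rev_T(V)\ge\frac12\binom{|V|}{2}$. In particular, $T$ is a $\frac12$-approximation for the Hierarchical-Revenue objective.
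\end{theorem}

It is enough to look at one point in one split.

\begin{lemma}\label{lem:main}
If $S\to(A,B)$ is an optimal split and $v\in B$, then $\sum_{u\in A}\rev(u,v)\ge\frac12|A|$.
\end{lemma}

\begin{proof}
If $\cen(A)=\cen(B)$, then every pair earns $1$ by (b). Otherwise $v\ne\cen(A)$ by (a). Revenue and optimality are unaffected by isometries and scaling, so we may choose coordinates with
\[
\cen(A)=0,\qquad v=(1,0,\dots,0).
\]
Let $b=\cen(B)\neq0$. Property (a) reads $\|v-b\|\le1$, so $0<\|b\|^2\le2b_1$. For $u\in A$, let $u_1^+=\max\{u_1,0\}$ be the positive part of its first coordinate. The lemma follows from the two inequalities
\[
\rev(u,v)\ge1-u_1^+\qquad\text{and}\qquad\sum_{u\in A}u_1^+\le\tfrac12|A|.
\]

\emph{First inequality.} We have $\delta(u,v)\le\max\{\|u\|,1\}$. If $u_1\le0$, then $d^2(u,v)\ge\|u\|^2+1$ and the pair earns $1$. If $u_1\ge1$, there is nothing to prove. If $0<u_1<1$, let $y$ be the distance from $u$ to the first axis. Then
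\[
d^2(u,v)=(1-u_1)^2+y^2\ \ge\ (1-u_1)^2(1+y^2)\ \ge\ (1-u_1)^2\,\delta^2(u,v).
\]

\emph{Second inequality.} Let $b'=(-b_1,b_2,b_3,\dots)$ be the mirror image of $b$. Move the center of $A$ from $0$ to $b'$. By \eqref{eq:shift}, this adds $|A|\,\|b\|^2$ to the cost. Now reassign each $u\in A$ with $u_1>0$ from $b'$ to $b$, which saves $(u_1+b_1)^2-(u_1-b_1)^2=4b_1u_1$. The split was optimal, so the total saved is at most the amount added:
\[
4b_1\sum_{u\in A}u_1^+\ \le\ |A|\,\|b\|^2\ \le\ 2b_1|A|.
\]
Dividing by $4b_1>0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:main} over all splits $S\to(A,B)$ of $T$ and all $v\in B$. Each pair of points is counted once, so $\rev_T(V)\ge\frac12\binom{|V|}2$. A pair earns at most $1$, so no tree earns more than $\binom{|V|}2$.
\end{proof}

\section{The Revenue of a Single Point}
\label{sec:single}

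This section states two complements to Lemma~\ref{lem:main}. Both are proved in the appendix.

\citet{WangMoseley20} call a point \emph{high-revenue} if it earns at least $\frac1{10}$ with at least half of the opposite cluster. Their main technical lemma says that at least $\frac47$ of the points in the larger cluster are high-revenue. Reflecting $v$ instead of $b$ shows that all points of both clusters are.

\begin{lemma}\label{lem:high}
In an optimal split, every point earns at least $\frac1{10}$ with at least $\frac47$ of the points of the opposite cluster.
\end{lemma}

The next lemma shows that the average revenue of a single point admits no better bound. It does not show that the ratio in Theorem~\ref{thm:main} is tight.

\begin{lemma}\label{lem:tight}
For every $\gamma>\frac12$ there are a set $S$ on the real line, an optimal split $S\to(A,B)$ and a point $v\in B$ with $\sum_{u\in A}\rev(u,v)<\gamma|A|$.
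\end{lemma}

\section{Conclusion}

This paper derived the connection between bisecting $k$-means and the Hierarchical-Revenue objective from one comparison: an optimal split cannot be improved by replacing one centroid with a mirror image of the other. The resulting ratio is $\frac12$.

The question of \citet{WangMoseley20} about the exact ratio remains open. Can one exceed $\frac12$ by averaging over both sides of a split at once? Also, apart from (a) and (b), the proof tests optimality against only one move per point. Can a split that passes these tests be found in polynomial time?

\appendix
\section*{Appendix}
\section{Proving the Bounds for a Single Point}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
The two clusters play symmetric roles, so consider a point $v\in B$. As in the proof of Lemma~\ref{lem:main}, we may assume that $\cen(A)=0$, $\|v\|=1$ and $\|v-b\|\le1$, where $b=\cen(B)$. Let $L=\{u\in A:\rev(u,v)<\frac1{10}\}$. For $u\in L$, the distance $r=d(u,v)$ satisfies $10r<\delta(u,v)\le1+r$, so $r<\frac19$.

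Move the center of $A$ to $-v$, which adds $|A|$ to the cost by \eqref{eq:shift}. Reassigning a point $u\in L$ to $b$ then saves
\[
d^2(u,-v)-d^2(u,b)\ge(2-r)^2-(1+r)^2=3-6r>\tfrac73.
\]
Optimality gives $\frac73|L|\le|A|$, that is, $|L|\le\frac37|A|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Fix $\epsilon\in(0,1)$ and a large integer $m$. Let $B$ consist of $m^2$ points at $0$ and the point $v=3-\epsilon$. Let $A$ consist of $3m$ points at $4+\epsilon$ and $m$ points at $12-3\epsilon$, so that $\cen(A)=6$. Let $S=A\cup B$.

By (a) and (b), the clusters of an optimal split of $S$ have distinct centroids and lie on opposite sides of their midpoint. No point lies at the midpoint itself. Such a point could be reassigned for free, and recentering the cluster that receives it would then strictly lower the cost by \eqref{eq:shift}. An optimal split therefore cuts the line in one of the three gaps between the four locations. From left to right, as $m\to\infty$, these cuts cost
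\begin{gather*}
12m(2-\epsilon)^2+(3+\epsilon)^2+o(1),\\
12m(2-\epsilon)^2+(3-\epsilon)^2+o(1),\\
3m(4+\epsilon)^2+O(1).
\end{gather*}
Since $12(2-\epsilon)^2<48<3(4+\epsilon)^2$, the middle cut, which is $(A,B)$, is optimal for large $m$.

Each point $u$ at $4+\epsilon$ has $d(u,v)=1+2\epsilon$ and $\delta(u,v)\ge d(v,\cen(B))=3-\epsilon-o(1)$. The other points of $A$ earn at most $1$ with $v$. Hence
\[
\frac1{|A|}\sum_{u\in A}\rev(u,v)\le\frac34\cdot\frac{1+2\epsilon}{3-\epsilon}+\frac14+o(1).
\]
This is less than $\gamma$ when $\epsilon$ is small and $m$ is then taken large.
\end{proof}

\end{document}
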